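# A Short Proof of the Time and Space Bounds for the Robust Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monaci, Pferschy and Serafini proved that a knapsack instance with $n$ items, integer data and capacity $c$, in which up to $\Gamma\ge1$ weights may deviate from their nominal values, can be solved in $O(\Gamma nc)$ time and $O(n+\Gamma c)$ space, including the recovery of an optimal item set. We give a short, self-contained proof. One pass of the dynamic program finds the item at which an optimal solution passes half of its weight, and the same procedure is then applied on both sides of that item. The two auxiliary knapsack algorithms of the original proof, and the case analysis that combines them, are not needed.

**keywords:** knapsack problem, robust optimization, dynamic programming, space complexity.

## 1. Introduction

An instance of the *Knapsack Problem* (KP) consists of items $N=\{1,\dots,n\}$ with positive profits $p_j$ and positive weights $w_j$, together with a capacity $c\ge1$. One seeks a most profitable set of items of weight at most $c$. We write $p(J)$ and $w(J)$ for the profit and the weight of a set $J$.

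In the *Robust Knapsack Problem* (RKP), the weight of item $j$ may rise by a deviation $\overline w_j\ge0$ to $\hat w_j=w_j+\overline w_j$, and up to $\Gamma\ge1$ items may deviate at once. The worst-case weight of $J\subseteq N$ is therefore

$$W(J)=w(J)+\max\Big\{\sum_{j\in S}\overline w_j \;:\; S\subseteq J,\ |S|\le\Gamma\Big\}.$$

The set $J$ is *feasible* if $W(J)\le c$, and the goal is a feasible set of maximum profit.

All data are integers. As usual, an arithmetic operation takes unit time and a number takes unit space. We assume that $\overline w_1\ge\dots\ge\overline w_n$. This costs only $O(n+c)$ time and space: items with $\hat w_j>c$ belong to no feasible set, and the others can be ordered by counting sort.

The main result of Monaci, Pferschy and Serafini [7, Theorem 4] is that an optimal set for (RKP) can be found in $O(\Gamma nc)$ time and $O(n+\Gamma c)$ space. The difficulty lies in recovering the set, since ordinary backtracking stores $n$ arrays of size $\Theta(\Gamma c)$. Their proof bisects the items and distinguishes two cases, according to how many items of an optimal solution lie in the first half. In each case one half is again a robust problem. The other half is an ordinary knapsack problem in one case and a cardinality constrained one in the other. These are passed to the space-saving algorithms of Pferschy [9] and Caprara et al. [2], each of which has a recursion of its own.

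We replace these three recursions by one. A subproblem will prescribe the state of the dynamic program *at both of its ends*, so that cutting a solution anywhere leaves two subproblems of the same kind. We cut at the item that carries the solution past half of its weight. Section 2 sets up the dynamic program, and Section 3 proves the theorem. Neither uses any outside result. Section 4, which the proof does not need, relates the dynamic program to the method of Bertsimas and Sim.

The ordering of the items and the dynamic program are taken from [7], where a related recursion is credited to Klopfenstein and Nace [4]. Recovering a dynamic programming solution by divide and conquer is due to Hirschberg [3], and Myers and Miller [8] used subproblems with boundary conditions for sequence alignment. Carrying the cutting point along in a forward pass is also a known device in that field; see Llorens and Vilar [6]. Our contribution is the choice of subproblems and of the cut for (RKP), and the shorter proof that results.

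## 2. A dynamic programming algorithm

A *state* is a pair $x=(d,s)$ of integers with $d\ge0$ and $0\le s\le\Gamma$. We call $\ell(x)=d$ its *load*, while $s$ counts the deviations charged so far. Packing item $j$ turns $x$ into

$$x\cdot j=\begin{cases}(d+\hat w_j,\ s+1)&\text{if } s<\Gamma,\\ (d+w_j,\ \Gamma)&\text{if } s=\Gamma.\end{cases}\tag{1}$$

Every such step strictly increases the load. For $J\subseteq N$, let $x\cdot J$ be the state obtained from $x$ by packing the items of $J$ in increasing order of index. We say that $J$ *leads from $x$ to* $x\cdot J$. Let $o=(0,0)$.

**Lemma 1** *For every $J\subseteq N$ we have $\ell(o\cdot J)=W(J)$.*

**Proof.** Starting from $o$, rule (1) charges all nominal weights in $J$ and the deviations of its first $\min\{\Gamma,|J|\}$ items. By the ordering, these are the largest deviations in $J$. $\square$

The dynamic program is the one in [7, Figure 2], except that it may start from any state. Let $I$ be a nonempty interval of items, $x$ a state and $\Delta\ge1$ an integer. For the states $z$ with $\ell(x)\le\ell(z)\le\ell(x)+\Delta$, define

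$$F(z)=\max\{p(J): J\subseteq I,\ x\cdot J=z\},$$

where $\max\emptyset=-\infty$. We call the computation of this array $\mathsf{Sweep}(I,x,\Delta)$.

**Theorem 2** *$\mathsf{Sweep}(I,x,\Delta)$ can be carried out in $O(\Gamma|I|\Delta)$ time and $O(\Gamma\Delta)$ space.*

**Proof.** Define $F_j$ like $F$, but allow only the items of $I$ with index at most $j$. Before the first item, the entry of $x$ is $0$ and all other entries are $-\infty$. A set considered for $F_j(z)$ either omits $j$, or packs $j$ last, from a state $u$ with $\ell(x)\le\ell(u)<\ell(z)$. Hence

$$F_j(z)=\max\Big\{F_{j-1}(z),\ \max_{u:\ u\cdot j=z}\big(F_{j-1}(u)+p_j\big)\Big\}.\tag{2}$$

To evaluate (2), copy $F_{j-1}$. Then, for each $u$, offer the value $F_{j-1}(u)+p_j$ to the entry of $u\cdot j$, provided that this state is in range. There are $(\Gamma+1)(\Delta+1)=O(\Gamma\Delta)$ states, each takes constant time per item, and only two arrays are needed at once. $\square$

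By Lemma 1, the largest entry produced by $\mathsf{Sweep}(N,o,c)$ is the optimal value of (RKP).

## 3. Time and space complexity

It remains to recover a set that attains a given entry. Consider $\mathsf{Sweep}(I,x,\Delta)$ and put $h=\ell(x)+\Delta/2$. Suppose that $J$ leads from $x$ to a state of load greater than $h$. Since the load increases at every step, exactly one step $u\to u\cdot j$ along the way satisfies

$$\ell(u)\le h<\ell(u\cdot j).\tag{3}$$

We call the pair $(u,j)$ the *crossing* of $J$.

**Lemma 3** *Within the bounds of Theorem 2, the sweep can also return, for each $z$ with $\ell(z)>h$ and $F(z)>-\infty$, the crossing of some set attaining $F(z)$.*

**Proof.** Associate with each finite entry a set attaining it. Initially this is the empty set. Afterwards it is the set behind the winning term of (2), with $j$ appended if that term packs $j$. We do not store the set, but only its crossing, if it has one. Appending $j$ to a set that ends in $u$ creates the crossing $(u,j)$ if (3) holds, and otherwise leaves this record unchanged. Thus each entry needs constant extra space, and each update constant extra time. $\square$

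The recovery procedure is shown in Figure 1. It is called only when some subset of $I$ leads from $x$ to $y$.

```
Trace(I, x, y)
1.  if x = y then return
2.  run Sweep(I, x, ℓ(y) − ℓ(x)); keep the crossing (u, j) stored at y
    and release the arrays
3.  Trace({i ∈ I : i < j}, x, u)
4.  output j
5.  Trace({i ∈ I : i > j}, u·j, y)
```

*Figure 1: Recovering a most profitable subset of $I$ that leads from $x$ to $y$.*

**Theorem 4** (Monaci, Pferschy and Serafini [7]) *For integer data and $\Gamma\ge1$, an optimal item set for (RKP) can be computed in $O(\Gamma nc)$ time and $O(n+\Gamma c)$ space.*

**Proof.** Run $\mathsf{Sweep}(N,o,c)$, choose a state $y^*$ with the largest entry, and call $\mathsf{Trace}(N,o,y^*)$.

*Correctness.* By Lemma 1, it suffices to show that $\mathsf{Trace}(I,x,y)$ outputs a most profitable subset of $I$ leading from $x$ to $y$. We use induction on $|I|$.

If $x=y$, the empty set is the only candidate, because every step increases the load. Otherwise $I\ne\emptyset$ and $\Delta=\ell(y)-\ell(x)\ge1$, so $\ell(y)>h$. By Lemma 3, the pair $(u,j)$ in line 2 is the crossing of a most profitable candidate $J$. Write $J=A\cup\{j\}\cup B$, where $A$ contains the items before $j$ and $B$ those after it. Then $A$ leads from $x$ to $u$, and $B$ leads from $u\cdot j$ to $y$.

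Both recursive calls are therefore legitimate. By induction they output sets $A'$ and $B'$ with the same end states as $A$ and $B$, and with $p(A')\ge p(A)$ and $p(B')\ge p(B)$. So $A'\cup\{j\}\cup B'$ leads from $x$ to $y$ and has profit at least $p(J)$.

*Time.* Apart from its recursive calls, a call with $x\neq y$ costs $O(\Gamma|I|\Delta)$. A call with $x=y$ takes constant time, which we charge to its caller. By (3), both recursive calls have load difference at most $\Delta/2$, and their intervals are disjoint parts of $I$. Hence the calls at depth $k$ have disjoint intervals and load differences at most $c/2^k$. Together they cost $O(\Gamma nc/2^k)$. Summing over $k\ge0$ and adding the first sweep gives $O(\Gamma nc)$.

*Space.* Only one sweep is in memory at a time, and it takes $O(\Gamma c)$ space. The recursion has depth $O(1+\log c)$, and a pending call stores only the endpoints of its interval, $j$ and a constant number of states. The input and the output take $O(n)$ space. $\square$

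## 4. Relation to the iterative approach

Bertsimas and Sim [1] solve (RKP) through $n+1$ nominal problems, one for each candidate value of a threshold. Later work reduces the number of candidates; see, e.g., Lee and Kwon [5]. If the sweep carries a different record, it identifies a correct threshold directly.

Write $a^+=\max\{a,0\}$. For $t\ge0$, let $\mathrm{KP}(t)$ be the instance of (KP) with profits $p_j$, weights $w_j+(\overline w_j-t)^+$ and capacity $c-\Gamma t$.

**Proposition 5** *In $O(\Gamma nc)$ time and $O(n+\Gamma c)$ space one can find an integer $t$ with $0\le t\le c/\Gamma$ such that every optimal solution of $\mathrm{KP}(t)$ is optimal for (RKP).*

**Proof.** Since $\overline w_j\le t+(\overline w_j-t)^+$, every $J\subseteq N$ and $t\ge0$ satisfy the inequality that underlies the method of [1]:

$$W(J)\le\Gamma t+\sum_{j\in J}\big(w_j+(\overline w_j-t)^+\big).\tag{4}$$

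Let $t(J)$ be the deviation of the $\Gamma$-th item of $J$, or $0$ if $|J|<\Gamma$. For $t=t(J)$, the deviations of the first $\Gamma$ items of $J$ are at least $t$ and the others are at most $t$, so (4) is an equality.

Run $\mathsf{Sweep}(N,o,c)$ as in Lemma 3, but record $t(J)$ instead of the crossing. This record starts at $0$, becomes $\overline w_j$ when packing $j$ raises $s$ from $\Gamma-1$ to $\Gamma$, and is copied otherwise. A largest entry yields $t=t(J^*)$ for some optimal solution $J^*$ of (RKP). By (4), every feasible solution of $\mathrm{KP}(t)$ is feasible for (RKP). By the equality case, $\Gamma t\le c$ and $J^*$ is feasible for $\mathrm{KP}(t)$. The claim follows. $\square$

After one sweep, the recovery of the item set can thus also be left to a single call of any exact algorithm for (KP).

## 5. Conclusions

The bounds of [7] follow from one dynamic program and one recursion, once each subproblem prescribes both of its end states. The recovery argument uses only two properties of rule (1): a step can be evaluated in constant time, and it increases the load. The ordinary and the cardinality constrained knapsack problem have step rules with the same properties. The two subroutines of the original proof are therefore instances of the same argument.
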